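# A short proof and a correction of the random projection bound for linear and semidefinite inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poirion, Lourenço and Takeda bounded the loss in optimal value caused by randomly aggregating the linear inequalities of a conic program and compressing its semidefinite blocks. We show that their main theorem is false as stated, and we give a short, self-contained proof of a corrected version. The correction replaces the accuracy $\varepsilon$ in the error term by $\max(\varepsilon,\tau)$, where $\tau$ measures the traces of the semidefinite data. The original statement therefore holds, with its constants and a better probability, whenever $\tau\le\varepsilon$. This covers every linear program, and every problem whose blocks of order $p_i$ are compressed to order $q_i\ge\sqrt{p_i}/\varepsilon$. Our counterexample shows that, for small $\varepsilon$, this threshold is sharp up to an absolute constant. The proof uses weak duality, Hölder's inequality and one Chernoff bound.

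## 1. Introduction

By the Johnson–Lindenstrauss Lemma, a Gaussian matrix with few rows nearly preserves the lengths of a given finite set of vectors [2]. Vu, Poirion and Liberti [11] used this fact to aggregate the equality constraints of a linear program (LP). Poirion, Lourenço and Takeda [8] then treated inequalities, by comparing the problems

$$
\mathcal P\ \left\{\begin{array}{ll}\min\limits_{x\in\mathbb R^n}& c^\top x\\ & Ax-b\in\mathcal K\\ & Bx-d\in\mathcal K'\end{array}\right.
\qquad\qquad
\mathcal P_Q\ \left\{\begin{array}{ll}\min\limits_{x\in\mathbb R^n}& c^\top x\\ & \mathcal Q(Ax-b)\in\mathcal K_Q\\ & Bx-d\in\mathcal K'.\end{array}\right.
$$

Here $\mathcal K=\mathbb R^m_+\times\mathcal S^{p_1}_+\times\dots\times\mathcal S^{p_l}_+$, $\mathcal K_Q=\mathbb R^k_+\times\mathcal S^{q_1}_+\times\dots\times\mathcal S^{q_l}_+$, and

$$
\mathcal Q(h_0,h_1,\dots,h_l)=\big(Sh_0,\ T^{(1)}h_1T^{(1)\top},\ \dots,\ T^{(l)}h_lT^{(l)\top}\big).
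$$

The entries of $S\in\mathbb R^{k\times m}$ are squares of independent $\mathcal N(0,1/k)$ variables. Those of $T^{(i)}\in\mathbb R^{q_i\times p_i}$ are independent $\mathcal N(0,1/q_i)$ variables. Since $\mathcal Q$ maps $\mathcal K$ into $\mathcal K_Q$, the optimal values satisfy $v(\mathcal P_Q)\le v(\mathcal P)$. The main theorem of [8], restated below as Claim 5, bounds their difference.

**That theorem cannot be proved in its stated generality, because it is false** (Theorem 10). We prove a corrected bound for all instances (Theorem 7). It gives the original statement for all LPs, and for semidefinite problems in a range of dimensions that is optimal up to a constant (Corollary 8).

The argument in [8] evaluates a perturbed dual problem at $\mathcal Q(y^*)$, where $y^*$ is an optimal multiplier. Controlling $S^\top S$ then takes a net argument, a weighted covariance estimate and several comparisons between matrices and their diagonals. We avoid these steps by giving the aggregated linear inequalities the multiplier zero. The resulting error already fits within the claimed bound. For the semidefinite blocks, a normalization splits the error into two Gaussian quadratic forms and exposes a trace term that is missing from [8].

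Several ingredients come from earlier work. Comparing values through a Lagrange multiplier is standard, and Bluhm and Stilck França [1, Theorem 5.5] do so for sketched semidefinite programs. The closest work in method is by Dey and Xu [3], who combine weak duality with generic chaining to shorten proofs about random projections. They also observe that the multiplier need not be the projection of $y^*$. They aggregate inequalities with a signed Gaussian matrix, so their projected problem is not $\mathcal P_Q$. The reduction to rank-one multipliers and the use of angles are taken from [8]. The trace bias of Gaussian bilinear sketches is known from Needell, Swartworth and Woodruff [7] and Swartworth and Woodruff [9]. Hopkins, Raghavendra and Shetty [6, Lemma 6.1] estimate moments of sketched quadratic forms of traceless matrices. We know of no other proof or earlier correction of the theorem of [8].

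Section 2 contains the one tail bound we need, and Section 3 applies it to Gaussian matrices. Section 4 proves the main result, which Section 5 specializes to LPs. Section 6 gives the counterexample. Table 1 lists the notation.

| Notation | Meaning |
|---|---|
| $\mathcal S^p$, $\mathcal S^p_+$ | symmetric and positive semidefinite matrices of order $p$ |
| $\Vert\cdot\Vert_F$, $\Vert\cdot\Vert_*$ | Frobenius and nuclear norms |
| $\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert$ | Euclidean inner product and norm (Frobenius on matrix blocks) |
| $\mathcal H$ | the set $\{b,A_1,\dots,A_n\}$, where $A_j$ is the $j$th column of $A$ |
| $h_0,h_1,\dots,h_l$ | the blocks of $h\in\mathbb R^m\times\mathcal S^{p_1}\times\dots\times\mathcal S^{p_l}$ |
| $e_j$, $\mathbf 1$ | a coordinate vector, the vector of ones |
| $\varphi$ | $\frac12(\varepsilon^2/2-\varepsilon^3/3)$, where $0<\varepsilon\le1$ throughout |

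*Table 1: Notation.*

## 2. Concentration inequalities

The following is a Gaussian case of the Hanson–Wright inequality [5]. We prove it by the usual Johnson–Lindenstrauss computation (cf. [2]) in order to obtain the exponent used in [8].

**Lemma 1.** *Let $H\in\mathcal S^p$, and let $g_1,\dots,g_r$ be independent $\mathcal N(0,I_p)$ vectors, with $r\le q$. With probability at least $1-2e^{-q\varphi}$,*

$$
\Big|\frac1q\sum_{j=1}^r\big(g_j^\top Hg_j-\operatorname{tr}H\big)\Big|\le\varepsilon\|H\|_F .
$$

*Proof.* By scaling and rotation invariance, assume that $H=\operatorname{diag}(\nu_1,\dots,\nu_p)$ with $\sum_a\nu_a^2=1$. For $Z\sim\mathcal N(0,1)$ and $|s|<1/2$,

$$
\psi(s):=\ln\mathbb E\,e^{s(Z^2-1)}=-s-\tfrac12\ln(1-2s)=\sum_{j\ge2}\frac{(2s)^j}{2j}.
$$

For $s\ge0$ the series gives $\psi(s\nu_a)\le\nu_a^2\psi(s)$. Hence the sum $Y=\sum_j(g_j^\top Hg_j-\operatorname{tr}H)$ satisfies $\ln\mathbb E\,e^{sY}\le q\psi(s)$. Markov's inequality with $s=\varepsilon/(2+2\varepsilon)$ gives

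$$
\mathbb P(Y>q\varepsilon)\le e^{q(\psi(s)-s\varepsilon)}=e^{-\frac q2(\varepsilon-\ln(1+\varepsilon))}\le e^{-q\varphi}.
$$

Replacing $H$ by $-H$ bounds the other tail. ∎

## 3. Properties of random projection matrices

We associate with each unit vector $u$ a vector $w$ in the row space of the projection. A given quadratic form takes nearly the same value at $u$ and $w$, up to an explicit shift.

**Lemma 2.** *Let $T\in\mathbb R^{q\times p}$ have independent $\mathcal N(0,1/q)$ entries. Let $u$ be a unit vector and put $w=T^\top Tu/\|Tu\|$. For each $H\in\mathcal S^p$, with probability at least $1-4e^{-q\varphi}$,*

$$
\Big|w^\top Hw-u^\top Hu-\frac{\operatorname{tr}H}{q}\Big|\le2\varepsilon\|H\|_F .
$$

*Proof.* The statement is empty if $q\varphi<1$, so assume that $1/q\le\varphi\le\varepsilon/4$. Put $P=I-uu^\top$, $H''=PHP$ and $H'=H-H''$. Then $\|H'\|_F^2+\|H''\|_F^2=\|H\|_F^2$ and $\operatorname{tr}H'=u^\top Hu$.

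Since $w^\top u=\|Tu\|$, the symmetric matrix $D=T^\top T-ww^\top$ satisfies $Du=0$. Thus $D=PDP$ and $\langle H',D\rangle=0$, which gives

$$
w^\top Hw=\langle H',T^\top T\rangle+(Pw)^\top H''(Pw).
$$

The first term is $\frac1q\sum_{j\le q}g_j^\top H'g_j$, where the $g_j$ are the rows of $\sqrt q\,T$. For the second, note that $Pw=(TP)^\top Tu/\|Tu\|$ and that $TP$ is independent of $Tu$. Conditioning on $Tu$ shows that $Pw\sim\mathcal N(0,P/q)$. The second term is therefore distributed as $\frac1q g^\top H''g$ with $g\sim\mathcal N(0,I_p)$.

Apply Lemma 1 to the two terms, with $r=q$ and $r=1$. With probability at least $1-4e^{-q\varphi}$,

$$
\Big|w^\top Hw-u^\top Hu-\frac{\operatorname{tr}H-u^\top Hu}{q}\Big|\le\varepsilon\big(\|H'\|_F+\|H''\|_F\big)\le\sqrt2\,\varepsilon\|H\|_F .
$$

Finally, $|u^\top Hu|/q\le\varepsilon\|H\|_F/4$ and $\sqrt2+\frac14<2$. ∎

**Remark 3.** Lemma 10(iii) of [8] asserts that

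$$
|u^\top T^\top THT^\top Tu-u^\top Hu|\le3\varepsilon\|H\|_F
$$

with probability at least $1-8\operatorname{rank}(H)e^{-q\varphi}$. This is false. Take $H=I_p$, $p=q^2$ and $\varepsilon=1/10$. By Lemmas 1 and 2, with probability tending to one, the left side is $\|Tu\|^2\|w\|^2-1\ge0.72q-0.1$. The right side is $0.3q$.

The proof in [8] relies on this assertion for both the linear and the semidefinite blocks. An earlier version [10, Lemma 2.1] has $\|H\|_*$ in place of $\|H\|_F$, and this example does not contradict it. The Frobenius form reappears for sparse projections in [4, Lemma 5].

## 4. The projected problem

The dual of $\mathcal P$ is

$$
\max\{\langle b,y\rangle+\langle d,\lambda\rangle:\ A^\top y+B^\top\lambda=c,\ y\in\mathcal K,\ \lambda\in\mathcal K'\}.
$$

We work under the assumptions of [8]. Item (iii) is not needed for our bound, but the counterexample respects it.

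**Hypothesis 4.**

- (i) The cone $\mathcal K'$ is self-dual, and $\inf\{c^\top x: Bx-d\in\mathcal K'\}$ is finite.
- (ii) No entry of $c$ vanishes.
- (iii) The numbers $l,m,p_1,\dots,p_l$ are $O(n)$.
- (iv) $\mathcal P$ and its dual have optimal solutions $x^*$ and $(y^*,\lambda^*)$ of equal value.
- (v) Writing $y^*=(y_0^*,M_1^*,\dots,M_l^*)$, all entries of $y_0^*$ are positive.
- (vi) $v(\mathcal P)\ne0$.

Let $\kappa=\max_j(y^*_0)_j/\min_j(y^*_0)_j$. The bound in [8] involves the quantities

$$
\alpha=16\max_{h\in\mathcal H}\frac{\|h_0\|_1}{k\|h_0\|}\Big(\frac{\|y_0^*\|_1}{\|y_0^*\|}\kappa(1+\varepsilon)+k\Big),
\qquad
\rho=\max\Big(\alpha,\ \max_{1\le i\le l}\frac{\|M_i^*\|_*}{\|M_i^*\|_F}\Big).
$$

A ratio of two norms of a zero block is read as $1$.

Let $\theta$ be the angle between $c$ and $x^*$. Let $\beta$ and $\gamma_j$ be the angles that $(y^*,\lambda^*)$ makes with $(b,d)$ and with the column $(A_j,B_j)$, respectively. Set

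$$
\Gamma=\max_j\frac1{|\cos\gamma_j|},\qquad U(x)=\Gamma\|c\|\,\|x\|,\qquad V=\|(b,d)\|\,\|(y^*,\lambda^*)\|.
$$

Whatever the sign of $v(\mathcal P)$, items (iv) and (vi) give

$$
U(x)=\frac{\Gamma\|x\|}{\cos\theta\,\|x^*\|}\,v(\mathcal P),\qquad V=\frac{v(\mathcal P)}{\cos\beta}. \tag{1}
$$

Call a feasible point $x_Q^*$ of $\mathcal P_Q$ *admissible* if $c^\top x_Q^*-v(\mathcal P_Q)\le\varepsilon\rho\,U(x_Q^*)$. By (1), this is the near-optimality condition of [8]. Every optimal solution of $\mathcal P_Q$ is admissible. In the next statement, $\mathcal C_1$ is the absolute constant in Bernstein's inequality.

**Claim 5** ([8, Theorem 22]). *Let $0<\delta<1/8$ and $m\ge\frac{2^8}{\mathcal C_1\varepsilon^2}(3k+\ln n-\ln\delta)$. With probability at least*

$$
1-8\delta-(8m^2+4m)(n+1)e^{-k\varphi}-8(n+1)\sum_{i=1}^lp_i^2e^{-q_i\varphi}, \tag{2}
$$

*we have, for admissible $x_Q^*$,*

$$
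v(\mathcal P)\left(1-\varepsilon\rho\Big(\frac{4\Gamma\|x_Q^*\|}{\cos\theta\,\|x^*\|}+\frac3{\cos\beta}\Big)\right)\le v(\mathcal P_Q)\le v(\mathcal P).
$$

By (1), this conclusion is equivalent to

$$
0\le v(\mathcal P)-v(\mathcal P_Q)\le\varepsilon\rho\,\big(4U(x_Q^*)+3V\big). \tag{3}
$$

The correction needs one more parameter. Let $\tau\ge0$ be the least number such that

$$
|\operatorname{tr}h_i|\le\tau q_i\|h_i\|_F\qquad\text{for all }h\in\mathcal H,\ 1\le i\le l .
$$

If $l=0$, then $\tau=0$. Otherwise $\tau\le\max_i\sqrt{p_i}/q_i$, by the Cauchy–Schwarz inequality.

### 4.1. Bounding the error

Fix spectral decompositions $M_i^*=\sum_{a=1}^{p_i}\mu_{ia}u_{ia}u_{ia}^\top$, with $\mu_{ia}\ge0$ and $\|u_{ia}\|=1$. Define

$$
w_{ia}=\frac{T^{(i)\top}T^{(i)}u_{ia}}{\|T^{(i)}u_{ia}\|},\qquad
\widehat M_i=\sum_a\mu_{ia}w_{ia}w_{ia}^\top,\qquad
\hat y=(0,\widehat M_1,\dots,\widehat M_l).
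$$

The constraint $T^{(i)}XT^{(i)\top}\succeq0$ says that $w^\top Xw\ge0$ for all $w$ in the row space of $T^{(i)}$. That space contains every $w_{ia}$, so

$$
\langle\hat y,Ax-b\rangle\ge0\qquad\text{for every }x\text{ feasible for }\mathcal P_Q. \tag{4}
$$

**Proposition 6.** *Let $m\ge k/\varepsilon$. With probability at least $1-4(n+1)\sum_ip_ie^{-q_i\varphi}$,*

$$
|\langle\hat y-y^*,h\rangle|\le(2\varepsilon+\tau)\rho\,\|y^*\|\,\|h\|\qquad\text{for all }h\in\mathcal H .
$$

*Proof.* The smallest entry of $y_0^*$ is at most $\|y_0^*\|_1/m$, so its largest entry is at most $\kappa\|y_0^*\|_1/m$. Hölder's inequality and the definition of $\alpha$ give

$$
|\langle y_0^*,h_0\rangle|\le\frac\kappa m\|y_0^*\|_1\|h_0\|_1\le\frac{k\alpha}{16m}\|y_0^*\|\,\|h_0\|. \tag{5}
$$

Here $k\alpha/(16m)\le\varepsilon\rho$, because $m\ge k/\varepsilon$.

Next apply Lemma 2 to all pairs $(u_{ia},h_i)$ with $h\in\mathcal H$, and take a union bound. With the stated probability, for all $h\in\mathcal H$ and $i\ge1$,

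$$
|\langle\widehat M_i-M_i^*,h_i\rangle|\le\sum_a\mu_{ia}(2\varepsilon+\tau)\|h_i\|_F\le(2\varepsilon+\tau)\rho\,\|M_i^*\|_F\|h_i\|_F ,
$$

since $\sum_a\mu_{ia}=\|M_i^*\|_*$. Add the estimates for the $l+1$ blocks and use the Cauchy–Schwarz inequality. ∎

### 4.2. Bounding the projected optimization problem

**Theorem 7.** *Assume Hypothesis 4 and $m\ge k/\varepsilon$. With probability at least $1-4(n+1)\sum_{i=1}^lp_ie^{-q_i\varphi}$, every admissible $x_Q^*$ satisfies*

$$
v(\mathcal P)\left(1-\max(\varepsilon,\tau)\,\rho\Big(\frac{4\Gamma\|x_Q^*\|}{\cos\theta\,\|x^*\|}+\frac3{\cos\beta}\Big)\right)\le v(\mathcal P_Q)\le v(\mathcal P).
$$

*Proof.* The upper bound holds because $\mathcal P_Q$ is a relaxation. For the lower bound, let $x$ be feasible for $\mathcal P_Q$. Hypothesis 4(iv), the self-duality of $\mathcal K'$ and (4) give

$$
c^\top x-v(\mathcal P)=\langle y^*,Ax-b\rangle+\langle\lambda^*,Bx-d\rangle\ge\langle y^*-\hat y,Ax-b\rangle. \tag{6}
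$$

Since $c_j=\langle(y^*,\lambda^*),(A_j,B_j)\rangle$, the definitions of $\Gamma$ and $V$ give

$$
\|y^*\|\,\|A_j\|\le\Gamma|c_j|,\qquad\|y^*\|\,\|b\|\le V. \tag{7}
$$

Expand $Ax=\sum_jx_jA_j$ in (6). On the event of Proposition 6, which does not depend on $x$, we obtain

$$
v(\mathcal P)-c^\top x\le(2\varepsilon+\tau)\rho\Big(\Gamma\sum_j|c_jx_j|+V\Big)\le3\max(\varepsilon,\tau)\,\rho\,\big(U(x)+V\big).
$$

Take $x=x_Q^*$, add the inequality $c^\top x_Q^*-v(\mathcal P_Q)\le\varepsilon\rho\,U(x_Q^*)$, and use (1). ∎

**Corollary 8.** *Claim 5 is true whenever $\tau\le\varepsilon$. In particular, it is true if $l=0$, if all the semidefinite data matrices are traceless, or if $q_i\ge\sqrt{p_i}/\varepsilon$ for all $i$.*

*Proof.* The probability in Theorem 7 exceeds (2). It remains to see that the assumption on $m$ in Claim 5 implies $m\ge k/\varepsilon$. For one centered variable, the inequality defining $\mathcal C_1$ reads

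$$
\mathbb P(|Y|\ge t)\le2\exp\big(-\mathcal C_1\min(t^2/\|Y\|_{\psi_1}^2,\ t/\|Y\|_{\psi_1})\big).
$$

A random sign has sub-exponential norm $\|Y\|_{\psi_1}=1/\ln2$. Taking $t=1$ forces $\mathcal C_1\le1/\ln2$, which suffices. ∎

## 5. The LP case

When $l=0$ we have $\hat y=0$ and $\rho=\alpha$. Sections 2 and 3 are then unnecessary, and the whole proof consists of (5), (6) and (7).

**Proposition 9.** *Let $l=0$. Every $x$ with $Bx-d\in\mathcal K'$ satisfies*

$$
v(\mathcal P)-c^\top x\le\frac{k\alpha}{16m}\big(U(x)+V\big).
$$

*Proof.* With $\hat y=0$, inequality (6) uses only $Bx-d\in\mathcal K'$. Bound its right side by (5) and (7). ∎

Thus the LP guarantee of [8] holds for every non-negative $S$, even $S=0$. It cannot distinguish aggregating the inequalities from deleting them.

For example, suppose that the retained constraints are $x\ge0$, that $c>0$, and that $m\ge k/\varepsilon$. Then $v(\mathcal P)>0$, and Proposition 9 at $x=0$ gives $\varepsilon\alpha/\cos\beta\ge16$. The lower bound in Claim 5 is then negative, whereas $v(\mathcal P_Q)\ge0$ trivially.

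## 6. A counterexample

The instance below has a unique dual solution, and it violates (3) at every feasible point of $\mathcal P_Q$. No choice of $y^*$ or $x_Q^*$ can therefore save Claim 5.

**Theorem 10.** *Fix $0<\varepsilon\le1/2000$ and let $k$ be sufficiently large. Put $m=k^2$, $n=m+1$ and $\delta=1/k$. Let $p,q$ be integers with*

$$
(2000\,\varepsilon k)^2\le p\le k^2,\qquad \frac{7\ln k}{\varphi}\le q\le k .
$$

*There is an instance with $l=1$, $p_1=p$ and $q_1=q$ that satisfies Hypothesis 4 and the assumptions of Claim 5, and for which, with probability at least $3/4$, inequality (3) fails at every feasible point $x_Q^*$ of $\mathcal P_Q$. The claimed success probability (2), however, tends to $1$ as $k\to\infty$.*

*Proof.* The conditions on $m$ and $\delta$ hold for large $k$. The quantity (2) equals $1-O(1/k)$, because $e^{-k\varphi}\le e^{-q\varphi}\le k^{-7}$.

*The instance.* Put $L=p/(4k)$ and $r=(L-1)/n$. Then $10^6\varepsilon^2k\le L\le k/4$, so $L\to\infty$ and $r>0$. Let $c_j=1-1/k$ for $j\le m$, and $c_n=1+1/k$. Writing $\xi=x-e_n/k$, consider

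$$
\left\{\begin{array}{ll}
\min\limits_x & c^\top x\\
&\xi_ne_1-(\xi_1,\dots,\xi_m)\in\mathbb R^m_+\\
&\operatorname{diag}(\mathbf 1^\top\xi,1,\dots,1)\in\mathcal S^p_+\\
&(r\mathbf 1+\xi,\ r\mathbf 1-\xi)\in\mathcal K'=\mathbb R^{2n}_+ .
\end{array}\right.
$$

Its data are

$$
A_j=(-e_j,e_1e_1^\top)\ \ (j\le m),\qquad A_n=(e_1,e_1e_1^\top),\qquad B_j=(e_j,-e_j)\ \ (j\le n),
$$

$$
b=\big(e_1/k,\ \operatorname{diag}(1/k,-1,\dots,-1)\big),\qquad d=(e_n/k-r\mathbf 1,\ -e_n/k-r\mathbf 1).
$$

The points

$$
x^*=e_n/k,\qquad y_0^*=\mathbf 1/k,\qquad M_1^*=e_1e_1^\top,\qquad\lambda^*=0
$$

are primal and dual feasible, with common value $1/k+1/k^2$. The retained constraints define a box, so Hypothesis 4 holds.

The dual solution is unique. Indeed, complementary slackness with $x^*$ forces $\lambda=0$ and $M_1=\mu e_1e_1^\top$. The dual equations for $j=1$ and $j=n$ then give $\mu=1$, and hence $y_0=\mathbf 1/k$.

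*The claimed gap.* For each $h\in\mathcal H$, the block $h_0$ has exactly one non-zero entry. Also $\kappa=1$ and $\|y_0^*\|_1/\|y_0^*\|=k$. Hence $\rho=\alpha=16(2+\varepsilon)\le33$.

We have $\|(y^*,\lambda^*)\|=\sqrt2$ and $\|(A_j,B_j)\|=2$, so $\Gamma=2\sqrt2/(1-1/k)\le3$. Moreover,

$$
\|c\|^2=(k-1)^2+(1+1/k)^2\le k^2,\qquad \|(b,d)\|^2=p-1+4/k^2+2nr^2\le p,
$$

where we used $nr^2\le1/16$. Every point of the box satisfies $\|x\|\le1/k+r\sqrt n\le L/k$. Thus $U(x)\le3L$ on the box, and $V\le\sqrt{2p}$.

The lower bound on $p$ gives $\varepsilon\sqrt p\le p/(2000k)=L/500$. Consequently, every feasible point $x$ of $\mathcal P_Q$ satisfies

$$
\varepsilon\rho\,\big(4U(x)+3V\big)\le33\Big(\frac{12}{2000}+\frac{3\sqrt2}{500}\Big)L<\frac L2. \tag{8}
$$

*The actual gap.* The point $\bar x=x^*-r\mathbf 1$ lies in the box. Its linear slack is $r(\mathbf 1-e_1)\ge0$, and its semidefinite slack is $X=I_p-Le_1e_1^\top$.

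Let $\Pi$ be the orthogonal projector onto the row space of $T^{(1)}$. For $w$ in that space,

$$
w^\top Xw=\|w\|^2-L\langle w,\Pi e_1\rangle^2\ge\big(1-L\|\Pi e_1\|^2\big)\|w\|^2 .
$$

By symmetry among the coordinates, $\mathbb E\|\Pi e_1\|^2=\mathbb E\operatorname{tr}\Pi/p=q/p\le1/(4L)$. Markov's inequality shows that $L\|\Pi e_1\|^2\le1$ with probability at least $3/4$. On this event $\bar x$ is feasible for $\mathcal P_Q$, and

$$
v(\mathcal P)-v(\mathcal P_Q)\ge r\,c^\top\mathbf 1\ge(1-1/k)(L-1)>L/2 .
$$

Comparing with (8) shows that (3) fails. ∎

**Remark 11.** Three choices of parameters show the extent of the failure.

- Taking $q=\lceil7\ln k/\varphi\rceil$ refutes Claim 5 in the regime $q=O(\varepsilon^{-2}\log p)$ proposed in [8].
- Taking $q=k$ and $p=\lceil(2000\varepsilon k)^2\rceil$ gives $\tau\le\sqrt p/q\le2001\varepsilon$. For $\varepsilon\le1/2000$, the conditions $\tau\le\varepsilon$ and $q_i\ge\sqrt{p_i}/\varepsilon$ of Corollary 8 are therefore sharp up to an absolute constant.
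- Taking $p=k^2$ makes the left side of (8) at most $1000\varepsilon L$, while the gap still exceeds $L/2$. Since $\varepsilon$ may be arbitrarily small, enlarging the constants in (3) does not repair the claim.

## 7. Conclusion and future work

The bound of [8] has a short proof once $\varepsilon$ is replaced by $\max(\varepsilon,\tau)$, and it is false without a correction. For LPs the original statement is true and deterministic. For semidefinite blocks of order $p$ and small $\varepsilon$, it requires sketches of order $\sqrt p/\varepsilon$ in the worst case.

The experiments in [8] show that non-negative aggregation works well on some random LPs. Explaining this would take a bound that uses the distribution of $S$, which by Proposition 9 the present one does not.
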